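\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nm}[1]{\|#1\|_{G^{-1}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Greedy double subspaces coordinate descent\\ with the optimal two-column rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy double subspaces coordinate descent (GDSCD) method of Jin and Li solves a least-squares problem with $n$ unknowns by projections that involve two columns at a time. We keep its update and change the choice of the two columns. The new method still satisfies the estimate of Jin and Li. For every matrix it also attains, in expectation and up to an absolute constant in the exponent, the worst-case rate of an exhaustive search over all pairs of columns. Given the Gram matrix, it needs only $O(n)$ expected operations per iteration, plus $O(n^2)$ once. No sequence of two-column projections can halve the error from the worst starting point faster by more than a constant factor. On a family of highly coherent matrices, the convergence factor of GDSCD is arbitrarily close to $1$ while that of the new method is at most $1-1/n$.
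\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$, $n\ge2$, have full column rank and columns $a_1,\dots,a_n$ of unit length, and let $b\in\R^m$. We consider the least-squares problem
\begin{equation}\label{eq:ls}
x_\star=\arg\min_{x\in\R^n}\|b-Ax\|^2 .
\end{equation}
Write $G=A^TA$, $s_k=A^T(b-Ax_k)$ and $E_k=\|A(x_\star-x_k)\|^2$. A coordinate descent step
\[
x_{k+1}=x_k+s_k^{(j)}e_j
\]
moves the iterate onto the hyperplane $\{x\mid a_j^TAx=a_j^Tb\}$. With the Gauss--Southwell choice of $j$ it multiplies $E_k$ by at most $1-\sigma^2$, where $\sigma=\sigma(A^T,\infty)$ is a Hoffman-like constant \cite{N15,N16}. Convergence is slow when the hyperplanes are nearly parallel. For the Kaczmarz method, Needell and Ward \cite{NW} addressed this by projecting onto the intersection of two hyperplanes, and Wang et al.\ \cite{GSO} studied a related oblique step for coordinate descent. The GDSCD method of Jin and Li \cite{JL} pairs the current Gauss--Southwell index with the preceding one. Their theorem states that $E_1\le(1-\sigma^2)E_0$ and
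\begin{equation}\label{eq:JL}
E_{k+1}\le\Bigl(1-\frac{\sigma^2}{1-\widetilde\mu_k^2}\Bigr)E_k,\qquad k\ge1,
\end{equation}
where $\widetilde\mu_k$ is the inner product of the two active columns. Su, Han, Zeng and Xie \cite{SHZX} later analyzed a greedy Kaczmarz method of the same type. In the present notation their factor is $1-\lambda_{\min}(G)/((n-2)(1-\delta^2))$, with $\delta=\min_{i\ne j}|a_i^Ta_j|$. Volume sampling of pairs, due to Rodomanov and Kropotov \cite{RK}, gives $1-\lambda_{\min}(G)/(n-\lambda_{\max}(G))$ in expectation. When $G$ is stored, an iteration of GDSCD or of volume sampling costs $O(n)$ operations.

The best possible single step is found by testing all pairs. This is the maximum improvement rule, or GSQ rule, analyzed by Nutini, Laradji and Schmidt \cite{NLS}. Its worst-case factor is $1-\sigma_2^2$, with $\sigma_2$ defined in \eqref{eq:sigma} below, but the search costs $\Theta(n^2)$ operations per iteration. The ratio of $\sigma_2^2$ to $\sigma^2/(1-\delta^2)$ is at least one and can be arbitrarily large.

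We show that the rate of the exhaustive search is available at the cost of GDSCD. Our method retains \eqref{eq:JL} and satisfies
\[
\E\,E_k\le \exp(-k\sigma_2^2/300)\,E_0
\]
for every matrix, with $O(n)$ expected operations per iteration. To our knowledge, no earlier rule of this cost was known to be within a constant of $\sigma_2^2$. We also prove that the dependence on $\sigma_2$ is optimal among two-column projection methods, and that the original GDSCD rule does not have this rate. As a by-product, systems whose matrix is the inverse of a symmetric M-matrix are solved in $O(n^2\log(1/\varepsilon))$ operations. The bound of Jambulapati et al.\ \cite{JLMSST} for that problem has additional polylogarithmic factors in the dimension and the condition number.

The starting point is that the progress made by a pair is the square of a Lipschitz quotient for a metric on the columns. We combine this observation with several known ideas. The neighbor lists in Section 3 are a version of the construction of Thorup and Zwick \cite{TZ,RTZ}. The analysis uses an analogue of McShane's extension theorem \cite{McS} in the manner of Lipschitz truncation \cite{AF}. Combining a random sample with a small set of remembered indices recalls Clarkson's algorithm for linear programming \cite{Cl}. Fixing one index and searching for its best partner is familiar from support vector machines \cite{FCL,GI} and from gossip algorithms \cite{UOCR}.

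Section 2 sets up the notation and proves two lemmas on pairs of columns. Section 3 contains the method, its convergence theorem and the lower bound. Section 4 compares it with GDSCD on highly coherent matrices, and Section 5 concludes.

\section{Notation and preliminaries}

We write $[n]=\{1,\dots,n\}$, $s^{(i)}$ for the $i$th entry of $s$, $e_i$ for the $i$th coordinate vector, and $\nm{s}=(s^TG^{-1}s)^{1/2}$. Thus $E_k=\nm{s_k}^2$. Operation counts refer to exact arithmetic, with $G$ and $A^Tb$ given. Put
\[
\mu_{ij}=a_i^Ta_j,\qquad d_{ij}=\sqrt{1-\mu_{ij}^2}=\tfrac1{\sqrt2}\|a_ia_i^T-a_ja_j^T\|_F .
\]
The second expression and the full rank of $A$ show that $d$ is a metric on $[n]$.

For $s\in\R^n$ let $u(s)=AG^{-1}s$. This is the unique vector in the range of $A$ with $A^Tu(s)=s$, and $\|u(s)\|=\nm s$. Let $P_{ij}$ be the orthogonal projector onto $\operatorname{span}\{a_i,a_j\}$, where $i=j$ is allowed. Define
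\[
|s|_{ij}=\|P_{ij}u(s)\|,\qquad |s|_*=\max_{i,j}|s|_{ij}.
\]
Each $|\cdot|_{ij}$ is a seminorm, $|\cdot|_*$ is a norm, and $|s|_{ii}\le|s|_{ij}\le\nm s$. Gram--Schmidt orthogonalization gives
\begin{equation}\label{eq:gain}
|s|_{ii}=|s^{(i)}|,\qquad
|s|_{ij}^2=(s^{(i)})^2+\frac{(s^{(j)}-\mu_{ij}s^{(i)})^2}{d_{ij}^2}\quad(i\ne j).
\end{equation}
So $|s|_{ij}$ depends only on two entries of $s$ and costs $O(1)$ operations. Expanding \eqref{eq:gain} yields, for all $i,j$,
\begin{equation}\label{eq:lip}
d_{ij}\,|s|_{ij}=\|s^{(i)}a_i-s^{(j)}a_j\| .
\end{equation}

The \emph{projection on the pair} $(i,j)$ is the update used in \cite{JL},
\begin{equation}\label{eq:step}
x_{k+1}=x_k+s_k^{(i)}e_i+\frac{s_k^{(j)}-\mu_{ij}s_k^{(i)}}{d_{ij}^2}\,(e_j-\mu_{ij}e_i),
\end{equation}
with the last term omitted if $i=j$. It satisfies $A(x_{k+1}-x_k)=P_{ij}u(s_k)$, whence
\begin{equation}\label{eq:dec}
E_{k+1}=E_k-|s_k|_{ij}^2,\qquad s_{k+1}^{(i)}=s_{k+1}^{(j)}=0 .
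\end{equation}
The Hoffman-like constant in \eqref{eq:JL} and its two-column analogue are
\begin{equation}\label{eq:sigma}
\sigma=\min_{s\ne0}\frac{\|s\|_\infty}{\nm s},\qquad
\sigma_2=\min_{s\ne0}\frac{|s|_*}{\nm s}.
\end{equation}
The number $\sigma_2^2$ is the constant of \cite[Corollary 1]{NLS} for blocks of size two. Finally, a matrix has \emph{factor width at most two} if it equals $FF^T$, where every column of $F$ has at most two nonzero entries. This class is invariant under diagonal scaling. It contains the symmetric diagonally dominant matrices with nonnegative diagonal and the nonsingular symmetric M-matrices \cite{BCPT}.

\begin{lemma}\label{lem:disj}
\textup{(a)} If $f_1,\dots,f_N\in\R^n$ have pairwise disjoint supports and $|f_l|_*\le\Lambda$ for all $l$, then
\[
\sigma_2^2\sum_{l=1}^N\nm{f_l}^2\le4\Lambda^2 .
\]
\textup{(b)} $\sigma^2/(1-\delta^2)\le\sigma_2^2\le4/n$.
\end{lemma}

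\begin{proof}
(a) Let $f=\sum_l\pm f_l$ with independent uniform signs. A pair $\{i,j\}$ meets at most two supports, so $|f|_*\le2\Lambda$. Hence $\sigma_2^2\nm f^2\le4\Lambda^2$, and we take expectations.

(b) For the upper bound apply (a) to $f_l=e_l/|e_l|_*$, $l\in[n]$, noting that $\nm{f_l}\ge|f_l|_*=1$. For the lower bound put $c=\sigma^2/(1-\delta^2)$, fix $i$, and let $u'=u(s)-s^{(i)}a_i$, which is orthogonal to $a_i$. If $u'\ne0$, some $j\ne i$ has $|s^{(j)}-\mu_{ij}s^{(i)}|=|a_j^Tu'|\ge\sigma\|u'\|$. By \eqref{eq:gain},
\[
|s|_*^2\ge(s^{(i)})^2+c\|u'\|^2,
\]
and this also holds if $u'=0$. Taking $s\ne0$ with $s^{(i)}=0$ shows that $c\le1$. Therefore $|s|_*^2\ge c\|u(s)\|^2$ for all $s$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $Z\subseteq[n]$ and $\rho\ge0$, and suppose that $|s|_{ij}\le\rho$ for all $i,j\in Z$. Then some $\hat s\in\R^n$ agrees with $s$ on $Z$ and has $|\hat s|_*\le\rho$.
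\end{lemma}

\begin{proof}
If $Z$ is empty, take $\hat s=0$. Otherwise it suffices, by induction, to add one index $w\notin Z$ to $Z$ after changing $s^{(w)}$. For $i\in Z$ let $I_i$ be the set of values of $s^{(w)}$ for which $|s|_{iw}\le\rho$. By \eqref{eq:gain} this is a compact interval.

Given $i,j\in Z$, put $v=P_{ij}u(s)$ and $s'=A^Tv$. Then $s'$ agrees with $s$ at $i$ and $j$, and $|s'|_*\le\|v\|\le\rho$. Hence $s'^{(w)}\in I_i\cap I_j$. Finitely many intervals that meet pairwise have a common point, and we take it as the new $s^{(w)}$. Then $|s|_{ww}\le|s|_{iw}\le\rho$ for all $i\in Z$.
\end{proof}

\section{The greedy double subspaces method with memory}

Let $q_k\in\argmax_i|s_k^{(i)}|$ be the Gauss--Southwell index. The GDSCD method projects on $(q_0,q_0)$ and then on $(q_k,q_{k-1})$ for $k\ge1$. To compete with the best of all pairs, we first give each index a short list of possible partners.

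\begin{lemma}\label{lem:lists}
Let $L\ge2$ be an integer and $t=\min\{n,\lceil n^{1/L}(1+\ln n)\rceil\}$. In $O(Ln^2)$ operations one can compute nonempty lists $\N(i)\subseteq[n]$ with $|\N(i)|\le Lt$ such that the quantities
\[
h_i(s)=\max_{w\in\N(i)}|s|_{iw}
\]
satisfy, for all $s\in\R^n$ and $i,j\in[n]$,
\begin{equation}\label{eq:stretch}
|s|_{ij}\le(2L-1)\max\{h_i(s),h_j(s)\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $V_0=[n]$. For $l=0,\dots,L-1$ and $i\in[n]$, let $B_l(i)$ consist of the $\min\{t,|V_l|\}$ elements of $V_l$ nearest to $i$ in the metric $d$. For $l\le L-2$, build a set $V_{l+1}\subseteq V_l$ meeting every $B_l(i)$ by repeatedly adding an element that lies in the most sets not yet met. With linear-time selection and stored counts, each level costs $O(n^2)$ operations. Set $\N(i)=\bigcup_lB_l(i)$.

Suppose that $|V_l|>t$, so that $t\ge n^{1/L}(1+\ln n)$. Each added element lies in at least a fraction $t/|V_l|$ of the remaining sets. After $N$ additions at most $n\exp(-Nt/|V_l|)$ sets remain, so
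\[
|V_{l+1}|\le1+\frac{|V_l|\ln n}{t}\le\frac{|V_l|(1+\ln n)}{t}\le n^{-1/L}|V_l| .
\]
The sets $V_l$ are nested and $n^{1/L}\le t$. It follows that $|V_{L-1}|\le t$, and so $B_{L-1}(i)=V_{L-1}$ for all $i$.

For $i=j$, \eqref{eq:stretch} follows from $i\in B_0(i)$. Let $i\ne j$. Take the largest $l\in\{0,\dots,L-1\}$ such that one of $i,j$, say $i$, is within distance $l\,d_{ij}$ of $V_l$; the value $l=0$ qualifies. Choose $w\in B_l(i)$ with $d_{iw}\le l\,d_{ij}$. Then $d_{jw}\le(l+1)d_{ij}$.

If $w\notin B_l(j)$, then $l<L-1$ and every element of $B_l(j)$ is within distance $d_{jw}$ of $j$. One of these elements lies in $V_{l+1}$, contrary to the choice of $l$. Hence $w\in\N(i)\cap\N(j)$. By \eqref{eq:lip} and the triangle inequality,
\[
d_{ij}|s|_{ij}\le d_{iw}|s|_{iw}+d_{jw}|s|_{jw}\le(2l+1)\,d_{ij}\max\{h_i(s),h_j(s)\}.\qedhere
\]
\end{proof}

From now on we take $L=5$ and set
\begin{equation}\label{eq:param}
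D=5t,\qquad M=1280D^3 .
\end{equation}
Then $|\N(i)|\le D$, $10\le D\le5n$ and $D=O(n^{1/5}\log n)$. Evaluating every $h_i$ would take up to order $nD$ operations. After an initial phase, Algorithm \ref{alg} evaluates $h_i$ only on a random sample and on the indices that won this comparison during the last $M$ iterations. It then searches all partners of three indices: the winner $p_k$, the Gauss--Southwell index $q_k$, and a random index $r_k$. All random choices are independent, and ties are broken by a fixed rule. The method does not need to know $\sigma_2$.

\begin{algorithm}[ht]
\caption{GDSCD with memory}\label{alg}
\begin{algorithmic}[1]
\Require $G$, $A^Tb$, $\ell$, initial estimate $x_0$.
\Ensure $x_\ell$.
\State Compute the lists $\N(i)$ and $s_0=A^Tb-Gx_0$. Set $\tau_i=-1$ for all $i\in[n]$.
\For{$k=0,1,\dots,\ell-1$}
\State Set $W_k=\{i\mid\tau_i\ge k-M\}$.
\State Put each $i\in[n]$ in $R_k$ independently with probability $1/D$.
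\State Select $p_k\in\argmax_{i\in W_k\cup R_k}h_i(s_k)$ and set $\tau_{p_k}=k$.
\State Select $q_k\in\argmax_i|s_k^{(i)}|$ and draw $r_k$ uniformly from $[n]$.
\State Select the pair $(i,j)$ that maximizes $|s_k|_{ij}$ subject to $i\in\{p_k,q_k,r_k\}$, $j\ne i$.
\State Update $x_{k+1}$ by \eqref{eq:step} and set $s_{k+1}=s_k-G(x_{k+1}-x_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The memory $W_k$ is never empty: it equals $[n]$ for $k<M$ and $\{p_{k-M},\dots,p_{k-1}\}$ for $k\ge M$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $A$, $b$ and $x_0$, the iterates of Algorithm \ref{alg} have the following properties.

\textup{(i)} For every outcome of the random choices, $E_1\le(1-\sigma^2)E_0$. For $k\ge1$ with $s_k\ne0$,
\[
E_{k+1}\le E_k-\frac{\|s_k\|_\infty^2}{1-\widetilde\mu_k^2}\le\Bigl(1-\frac{\sigma^2}{1-\widetilde\mu_k^2}\Bigr)E_k,
\]
where $\widetilde\mu_k$ is the inner product of $a_{q_k}$ with either column of the preceding pair.

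\textup{(ii)} For all $k\ge0$,
\begin{equation}\label{eq:main}
\E\,E_k\le\exp(-k\sigma_2^2/300)\,E_0 .
\end{equation}
For $0<\varepsilon<1$, with probability at least $1-\varepsilon$, the bound $E_k\le\varepsilon^{-1}\exp(-k\sigma_2^2/300)E_0$ holds for all $k$ simultaneously.

\textup{(iii)} If $G^{-1}$ has factor width at most two, then $\E\,E_k\le(1-1/n)^kE_0$ for all $k\ge0$.

\textup{(iv)} The expected cost of the first $\ell$ iterations, including the set-up, is $O(n^2+n\ell)$.
\end{theorem}

Sampling can fail when only a few indices offer sufficient progress. The main step in the proof of (ii) shows that one small set of indices covers all such situations. Put $\gamma=\sigma_2^2/144$ and, for $s\ne0$,
\[
S(s)=\{i\in[n]\mid h_i(s)^2\ge\gamma\nm s^2\}.
\]
By \eqref{eq:stretch}, $\max_ih_i(s)\ge\sigma_2\nm s/9$, so $S(s)$ is nonempty. Call $s$ \emph{hidden} if
\[
|S(s)|\le D\qquad\text{and}\qquad\max_ih_i(s)^2\le D\gamma\nm s^2 .
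\]

\begin{lemma}\label{lem:hit}
There is a set $U\subseteq[n]$, depending only on $G$ and the lists, such that $|U|\le64D^2$ and $U\cap S(s)\ne\emptyset$ for every hidden $s$.
\end{lemma}

\begin{proof}
Let $s$ be hidden and scale it so that $\nm s=1$. For $i,j\notin S(s)$, \eqref{eq:stretch} gives $|s|_{ij}\le9\sqrt\gamma=\frac34\sigma_2$. By Lemma \ref{lem:ext}, some $\hat s$ agrees with $s$ outside $S(s)$ and has $|\hat s|_*\le\frac34\sigma_2$. The definition of $\sigma_2$ then gives $\nm{\hat s}\le\frac34$. Thus $f=s-\hat s$ is supported in $S(s)$ and satisfies
\[
\nm f\ge\tfrac14,\qquad
|f|_*\le9\sqrt{D\gamma}+\tfrac34\sigma_2=\tfrac34(\sqrt D+1)\sigma_2\le\sqrt D\,\sigma_2 .
\]
Here we used \eqref{eq:stretch} again, together with $D\ge9$.

Suppose that $N$ hidden vectors have pairwise disjoint sets $S(\cdot)$. Lemma \ref{lem:disj}(a), applied to the corresponding vectors $f$, gives $N/16\le4D$. Take a maximal family of this kind and let $U$ be the union of its sets. Then $|U|\le64D\cdot D$. By maximality, $U$ meets $S(s)$ for every hidden $s$.
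\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:dec}, step 7 and $|s|_{ii}\le|s|_{ij}$,
\begin{equation}\label{eq:three}
E_k-E_{k+1}\ge|s_k|_{ij}^2\qquad\text{for all }i\in\{p_k,q_k,r_k\},\ j\in[n].
\end{equation}
We write $\E_k$ for expectation conditional on the choices made before iteration $k$.

(i) For $k=0$ take $i=j=q_0$ in \eqref{eq:three}. For $k\ge1$ let $j$ belong to the preceding pair. Then $s_k^{(j)}=0$, so $j\ne q_k$, and \eqref{eq:gain} gives $|s_k|_{q_kj}^2=\|s_k\|_\infty^2/(1-\mu_{q_kj}^2)$. Now use \eqref{eq:three} and $\|s_k\|_\infty^2\ge\sigma^2E_k$.

(ii) Put $\alpha=0.6\gamma=\sigma_2^2/240$ and $\beta=3D\alpha$. Since $D\le5n$, Lemma \ref{lem:disj}(b) gives $\beta\le1/4$. Call iteration $k$ a \emph{miss} if $p_k\in U\setminus W_k$, and let $m_k$ be the number of misses among iterations $0,\dots,k-1$. A given index can cause a miss only at times $\ge M$, and these times are more than $M$ apart. Hence, for every outcome,
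\begin{equation}\label{eq:miss}
m_k\le\frac{|U|\,k}{M}\le\frac{k}{20D}.
\end{equation}
We claim that $Z_k=(1-\beta)^{m_k}E_k$ satisfies
\begin{equation}\label{eq:super}
\E_kZ_{k+1}\le(1-\alpha)Z_k .
\end{equation}
This is trivial if $s_k=0$. Otherwise let $S=S(s_k)$. By \eqref{eq:three} and step 5,
\[
E_k-E_{k+1}\ge\max_{i\in W_k\cup R_k}h_i(s_k)^2 .
\]
At least one of the following four cases occurs.
\begin{enumerate}
\item $S$ meets $W_k$. Then $E_k-E_{k+1}\ge\gamma E_k$.
\item $|S|>D$. Then $R_k$ meets $S$ with probability at least $1-e^{-1}>0.6$, so $\E_k(E_k-E_{k+1})\ge\alpha E_k$.
\item Some $i$ has $h_i(s_k)^2>D\gamma E_k$. It lies in $R_k$ with probability $1/D$, so $\E_k(E_k-E_{k+1})\ge\gamma E_k$.
\item $s_k$ is hidden and $S\cap W_k=\emptyset$.
\end{enumerate}
In the first three cases \eqref{eq:super} follows, because $m_{k+1}\ge m_k$. In the fourth case Lemma \ref{lem:hit} provides $i\in U\cap S$. The event $R_k\cap S=\{i\}$ has probability at least
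\[
\frac1D\Bigl(1-\frac1D\Bigr)^{D-1}\ge\frac1{3D}.
\]
On this event $i$ is the only element of $W_k\cup R_k$ in $S$. Therefore $p_k=i$, and iteration $k$ is a miss. Since $E_{k+1}\le E_k$ always holds, $\E_kZ_{k+1}\le(1-\beta/(3D))Z_k=(1-\alpha)Z_k$. This proves \eqref{eq:super}.

Consequently $e^{\alpha k}Z_k$ is a nonnegative supermartingale with initial value $E_0$. From $\beta\le1/4$ we get $(1-\beta)^{-1}\le e^{4\beta/3}=e^{4D\alpha}$. With \eqref{eq:miss} this gives $Z_k\ge e^{-\alpha k/5}E_k$, that is,
\[
\exp(k\sigma_2^2/300)\,E_k=e^{4\alpha k/5}E_k\le e^{\alpha k}Z_k .
\]
Taking expectations proves \eqref{eq:main}. The maximal inequality for nonnegative supermartingales proves the bound in probability.

(iii) Write $G^{-1}=FF^T$, where the columns $f_1,\dots,f_N$ of $F$ have one or two nonzero entries. Fix $s$, and put $g_l=|s|_{ij}^2$, where $\{i,j\}$ is the support of $f_l$. Since $Af_l\in\operatorname{span}\{a_i,a_j\}$,
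\begin{equation}\label{eq:fw}
\nm s^2=\sum_l\langle Af_l,u(s)\rangle^2\le\sum_l(f_l^TGf_l)\,g_l .
\end{equation}
Draw an $n$-element set $T\subseteq[N]$ with probability $\det(F_T)^2/\det(FF^T)$, where $F_T$ consists of the columns indexed by $T$. By the Cauchy--Binet formula this is a probability distribution, and
\[
\Pr(l\notin T)=\frac{\det(FF^T-f_lf_l^T)}{\det(FF^T)}=1-f_l^TGf_l .
\]
So the right side of \eqref{eq:fw} is the expectation of $\sum_{l\in T}g_l$. If $\det F_T\ne0$, a nonzero term of the determinant gives a bijection $T\to[n]$ that sends each $l$ into the support of $f_l$. Hence $\sum_{l\in T}g_l\le\sum_i\max_j|s|_{ij}^2$, and we conclude that
\begin{equation}\label{eq:avg}
\nm s^2\le\sum_{i=1}^n\max_j|s|_{ij}^2 .
\end{equation}
Taking $i=r_k$ in \eqref{eq:three} now gives $\E_kE_{k+1}\le(1-1/n)E_k$.

(iv) The set-up costs $O(n^2)$. The increment $x_{k+1}-x_k$ has at most two nonzero entries, so iteration $k$ costs $O(n+D|W_k|+D|R_k|)$. Here $\E\,D|R_k|=n$. Moreover,
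\[
DM=O(n^{4/5}\log^4n)=O(n).
\]
The first $M$ iterations therefore cost $O(nDM)=O(n^2)$ in total. Each later one has $|W_k|\le M$ and expected cost $O(n)$.
\end{proof}

\begin{remark}
Two entries of $s_k$ vanish for $k\ge1$, so $\|s_k\|_\infty^2\ge\lambda_{\min}(G)E_k/(n-2)$ when $n\ge3$. Part (i) thus also gives the factor of \cite{SHZX} quoted in the introduction. Any one-step factor that is valid at every iterate for some deterministic or random choice of a pair, such as that of \cite{RK}, is at least $1-\sigma_2^2$.
\end{remark}

\begin{remark}\label{rem:det}
There is a deterministic version at a slightly higher cost. Fix any $L\ge2$, maximize $h_i(s_k)$ over all $i\in[n]$ in step 5, and omit $r_k$. Then (i) still holds, and \eqref{eq:stretch} gives
\[
E_{k+1}\le\Bigl(1-\frac{\sigma_2^2}{(2L-1)^2}\Bigr)E_k
\]
at every step, with $O(Ln^{1+1/L}\log n)$ operations per iteration. For $L=5$, the same bound holds during the first $M$ iterations of Algorithm \ref{alg}.
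\end{remark}

The next theorem shows that looking several steps ahead, or even knowing $x_\star$, cannot remove the dependence on $\sigma_2$.

\begin{theorem}\label{thm:lower}
For every $A$ and $b$ there is $x_0\ne x_\star$ such that every sequence of projections \eqref{eq:step}, however the pairs are chosen, satisfies
\[
E_k\ge(1-4k\sigma_2^2)E_0,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
Choose $x_0$ so that $\nm{s_0}=1$ and $|s_0|_*=\sigma_2$. Put $u_l=u(s_l)$, $y_l=u_l-u_{l+1}$ and $\rho=\|u_k\|\le1$. Each $y_l$ lies in the span of at most two columns, so $\langle u_0,y_l\rangle\le\sigma_2\|y_l\|$. By \eqref{eq:dec}, $\sum_{l<k}\|y_l\|^2=1-\rho^2$. The Cauchy--Schwarz inequality gives
\[
1-\rho\le\langle u_0,u_0-u_k\rangle\le\sigma_2\sum_{l<k}\|y_l\|\le\sigma_2\sqrt{k(1-\rho^2)} .
\]
Since $1-\rho^2\le2(1-\rho)$, it follows that $1-\rho^2\le4k\sigma_2^2$.
\end{proof}

Thus, for each fixed matrix, every two-column projection method needs at least $1/(8\sigma_2^2)$ iterations to halve $E_0$ from the worst starting point. Algorithm \ref{alg} halves it in expectation within $\lceil208/\sigma_2^2\rceil$ iterations from any starting point.

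\section{Comparison on highly coherent matrices}

We now compute the exact convergence factor of the original GDSCD method on a family of matrices. The coherence parameter $\delta$ may be as close to $1$ as desired.

\begin{theorem}\label{thm:ex}
Fix $\delta\in(0,1)$ and $n=2r$ with $r\ge3$ odd. For small $\kappa>0$ put $\nu=1-(1-\delta^2)\kappa$. Index the columns modulo $n$, and let $A$ have the Gram matrix
\[
G_{ii}=1,\qquad G_{i,i+r}=\nu,\qquad G_{ij}=\delta\quad\text{otherwise}.
\]
For all sufficiently small $\kappa$, Algorithm \ref{alg} satisfies $\E\,E_k\le(1-1/n)^kE_0$ from every starting point, whereas GDSCD, from a suitable starting point, satisfies
\[
\frac{E_{k+1}}{E_k}=1-\frac{4(1+\delta)^2}{n}\,\kappa+O(\kappa^2)\qquad\text{for all }k\ge1 .
\]
The implied constant depends only on $n$ and $\delta$.
\end{theorem}

\begin{proof}
Take $\kappa$ so small that $\nu>\delta$. Let $J$ be the all-ones matrix, and let $B_{ij}=1$ if $i\equiv j\pmod r$ and $B_{ij}=0$ otherwise. Then $G=(1-\nu)I+(\nu-\delta)B+\delta J$. Its distinct eigenvalues are $\lambda_1=1-\nu$, $\lambda_2=1+\nu-2\delta$ and $\lambda_3=\lambda_2+n\delta$, with $0<\lambda_1<\lambda_2<\lambda_3$. The corresponding spectral projectors are $I-B/2$, $B/2-J/n$ and $J/n$, so
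\[
G^{-1}=\lambda_1^{-1}I-(\lambda_1^{-1}-\lambda_2^{-1})\frac B2-(\lambda_2^{-1}-\lambda_3^{-1})\frac Jn .
\]
This matrix has nonpositive off-diagonal entries and positive row sums $1/\lambda_3$. It is therefore diagonally dominant, and Theorem \ref{thm:main}(iii) gives the first claim.

For the second claim put $\eta=\delta/(1+\delta)\in(0,\frac12)$ and $g_l=(G_{l,0}-\delta G_{l,-1})/(1-\delta^2)$. Explicitly,
\[
g_0=1,\quad g_{r-1}=\delta\kappa,\quad g_r=1-\kappa,\quad g_{n-1}=0,\quad g_l=\eta\ \text{ otherwise}.
\]
Consider the polynomial
\[
P(z)=\sum_{l=0}^{n-2}g_lz^{n-2-l}
=(z^r+1)\Bigl(z^{r-2}+\eta\sum_{l=0}^{r-3}z^l\Bigr)+\kappa(\delta z^{r-1}-z^{r-2}).
\]
At $\kappa=0$ it has a simple root $-1$, with $P'(-1)=-r/(1+\delta)$. Also $P(-1)=\kappa(1+\delta)$. By the implicit function theorem, for small $\kappa>0$ it has a real root
\begin{equation}\label{eq:root}
z=-1+\frac{(1+\delta)^2}{r}\kappa+O(\kappa^2)\in(-1,0).
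\end{equation}
Define $c_0=1$ and $c_l=g_l+zc_{l-1}$ for $1\le l\le n-1$. Then $c_{n-2}=P(z)=0$ and $c_{n-1}=0$, so
\begin{equation}\label{eq:cyc}
c_l-g_l=zc_{l-1}\qquad\text{for all $l$ modulo $n$}.
\end{equation}

We check that $|c_l|<1$ for $1\le l\le n-1$. Let $y=\eta/(1-z)\in(0,\frac12)$. For $1\le l\le r-2$ we have $c_l-y=z^l(1-y)$, whence $2y-1<c_l<1$. As $\kappa\to0$ we have $c_{r-2}\to\eta-1$, $c_{r-1}\to1-\eta$ and $c_r\to\eta$, and each later $c_l$ tends to $0$ or $\eta$. This proves the assertion for small $\kappa$.

Define $s_1$ by $s_1^{(1+l)}=c_l$. Choose $x_0$ so that $s_0=s_1+\theta Ge_0$, with $\theta(1-\nu)>1$. Then $s_0^{(0)}=\theta$, and the other entries have modulus at most $1+\theta\nu<\theta$. Hence $q_0=0$, and the first step of GDSCD produces $s_1$.

Suppose inductively that $q_{k-1}=k-1$ and $s_k^{(k+l)}=z^{k-1}c_l$ for all $l$. Then $q_k=k$ is the unique Gauss--Southwell index, and $s_k^{(k-1)}=0$. The projection on $(k,k-1)$ gives
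\[
s_{k+1}=s_k-\frac{z^{k-1}}{1-\delta^2}\,(Ge_k-\delta Ge_{k-1}).
\]
By \eqref{eq:cyc}, $s_{k+1}^{(k+l)}=z^{k-1}(c_l-g_l)=z^kc_{l-1}$, which continues the induction. Thus $s_{k+1}$ is $z$ times a cyclic shift of $s_k$. Since $G$ is circulant, $E_{k+1}=z^2E_k$, and \eqref{eq:root} completes the proof.
\end{proof}

On this family $\sigma^2\ge\lambda_{\min}(G)/n$, so $\sigma^2/(1-\delta^2)\ge\kappa/n$. The decrease promised by \eqref{eq:JL} is therefore within a factor $16$ of the true decrease of GDSCD for small $\kappa$. On the other hand, \eqref{eq:avg} gives $\sigma_2^2\ge1/n$. Hence no analysis of the original rule can prove \eqref{eq:main}, with any absolute constant. The factors of \cite{SHZX,RK} also tend to $1$ here, because $\lambda_{\min}(G)\to0$.

The proof of Theorem \ref{thm:main}(iii) uses only the random index $r_k$. This gives a simple solver that needs neither lists nor memory.

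\begin{corollary}
Let $G$ be a given positive definite matrix whose inverse is diagonally dominant or an M-matrix, and let $0<\varepsilon,\varepsilon'<\frac12$. A system with matrix $G$ can be solved so that $E_k\le\varepsilon E_0$, with probability at least $1-\varepsilon'$, in $O\bigl(n^2\log(1/(\varepsilon\varepsilon'))\bigr)$ operations, regardless of the condition number.
\end{corollary}

\begin{proof}
Scale $G$ to have unit diagonal. This preserves the energy norm of the error and the factor width of the inverse. In each iteration draw $i$ uniformly, choose $j\ne i$ to maximize $|s_k|_{ij}$, and apply \eqref{eq:step}. Only $G$ and the residual are needed, and the cost is $O(n)$. By \eqref{eq:avg}, $\E\,E_k\le(1-1/n)^kE_0$. Take $k=\lceil n\ln(1/(\varepsilon\varepsilon'))\rceil$ and apply Markov's inequality.
\end{proof}

For inverse M-matrices, \cite[Theorem 4]{JLMSST} gives $n^2$ times a polylogarithm of the dimension, the condition number and the accuracy parameters. That algorithm also recovers an approximation of $G^{-1}$, which ours does not.

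\section{Conclusions}

A different choice of pairs improves the guaranteed rate of GDSCD from $\sigma^2/(1-\delta^2)$ to a constant multiple of $\sigma_2^2$, while keeping the original estimate and the order of the cost per iteration. For every matrix, the resulting worst-case number of iterations needed to halve the error is optimal, up to an absolute constant, among two-column projection methods.

The constants have not been optimized, and we report no numerical experiments. The memory length in \eqref{eq:param} is so large that the $O(n)$ cost is an asymptotic statement. At moderate sizes the method behaves like the deterministic version in Remark \ref{rem:det}. The lower bound does not cover methods with momentum, such as \cite{LS}, which can be faster on other matrices. We do not know whether a deterministic rule can attain a constant fraction of $\sigma_2^2$ with $O(n)$ operations per iteration.

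\begin{thebibliography}{99}
\bibitem{AF} E. Acerbi, N. Fusco, Semicontinuity problems in the calculus of variations, Arch. Ration. Mech. Anal. 86 (1984) 125--145.
\bibitem{BCPT} E. G. Boman, D. Chen, O. Parekh, S. Toledo, On factor width and symmetric H-matrices, Linear Algebra Appl. 405 (2005) 239--248.
\bibitem{Cl} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488--499.
\bibitem{FCL} R.-E. Fan, P.-H. Chen, C.-J. Lin, Working set selection using second order information for training support vector machines, J. Mach. Learn. Res. 6 (2005) 1889--1918.
\bibitem{GI} T. Glasmachers, C. Igel, Maximum-gain working set selection for SVMs, J. Mach. Learn. Res. 7 (2006) 1437--1466.
\bibitem{JLMSST} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, Structured semidefinite programming for recovering structured preconditioners, arXiv:2310.18265.
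\bibitem{JL} L.-L. Jin, H.-B. Li, Greedy double subspaces coordinate descent method via orthogonalization, arXiv:2203.02153.
\bibitem{LS} Y. T. Lee, A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, arXiv:1305.1922.
\bibitem{McS} E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837--842.
\bibitem{NW} D. Needell, R. Ward, Two-subspace projection method for coherent overdetermined systems, arXiv:1204.0277.
\bibitem{NLS} J. Nutini, I. Laradji, M. Schmidt, Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence, arXiv:1712.08859 (numbering as in the first version).
\bibitem{N15} J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke, Coordinate descent converges faster with the Gauss--Southwell rule than random selection, ICML, 2015.
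\bibitem{N16} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, A. Virani, Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph, UAI, 2016.
\bibitem{RTZ} L. Roditty, M. Thorup, U. Zwick, Deterministic constructions of approximate distance oracles and spanners, ICALP, 2005.
\bibitem{RK} A. Rodomanov, D. Kropotov, A randomized coordinate descent method with volume sampling, arXiv:1904.04587.
\bibitem{SHZX} Y. Su, D. Han, Y. Zeng, J. Xie, On greedy multi-step inertial randomized Kaczmarz method for solving linear systems, arXiv:2308.00467.
\bibitem{TZ} M. Thorup, U. Zwick, Approximate distance oracles, J. ACM 52 (2005) 1--24.
\bibitem{UOCR} D. \"Ustebay, B. Oreshkin, M. Coates, M. Rabbat, Greedy gossip with eavesdropping, IEEE Trans. Signal Process. 58 (2010) 3765--3776.
\bibitem{GSO} F. Wang, W. Li, W. Bao, Z. Lv, Gauss--Seidel method with oblique direction, arXiv:2106.00594.
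\end{thebibliography}

\end{document}
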